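\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\K}{\mathscr{K}}
\newcommand{\form}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{On a short proof of amended annular short-time stability conditions for generalized Persidskii systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of an amended form of the annular short-time stability theorem of Mei, Efimov and Ushirobira, which concerns generalized Persidskii systems with sector nonlinearities and bounded inputs. An amendment is unavoidable: a planar example with two groups of nonlinearities refutes the printed theorem, even after three misprints are corrected. We add one sign condition on cross terms. It holds automatically when there is a single group, or when each nonlinearity depends on a single state coordinate. The proof consists of one identity and one integration, which cover both boundaries of the annulus and all signs of the growth rates at once. Recurrent neural networks are treated as a special case.
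\end{abstract}

\section{Introduction}

Short-time stability asks that trajectories respect prescribed bounds on a prescribed time interval \cite{Dorato}. Its study by Lyapunov-like functions and differential inequalities is classical \cite{WI,KW}. The annular version also keeps the state away from the origin. It has been investigated for linear systems \cite{Amato} and, by means of a reverse Gronwall inequality, for stochastic ones \cite{Yan}.

Mei, Efimov and Ushirobira \cite[Theorem~1]{MEU} formulated matrix inequalities for annular short-time stability (ASTS) of generalized Persidskii systems, a class that extends the dynamics of \cite{Pers}. The only proof known to us is the one in their appendix. It treats two Lyapunov functions in turn and invokes Finsler's lemma for each. It needs four comparisons of coefficients, according to the boundary and the sign of the growth rate. It then maximizes a scalar estimate over time in four cases, and leaves the corresponding minimization to the reader.

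The proof given here rests on two observations. First, once the boundary is labelled by a sign $\sigma=\pm1$, the matrix hypotheses control the three terms of a single identity. Second, if the Lyapunov function is measured from its extreme initial level, its estimate is a constant times an increasing function of time. There is then nothing to optimize, and the six scalar branches of \cite{MEU} turn out to be one inequality. The tools are standard. The Lyapunov functions, the matrices and the intermediate differential inequality come from \cite{MEU}. Multipliers that vanish along trajectories are familiar from \cite{Fridman,OS}. The integration step is the usual integrating factor argument, used in the same way for barrier certificates in \cite{Kong}.

We do not prove the theorem exactly as printed, because it is false. The identity exposes a cross term whose sign is taken for granted in \cite{MEU}, and Example~\ref{ex:cross} shows that the conclusion can fail when this sign is wrong. We therefore correct three misprints and add the sign condition. The condition is automatic for one group of nonlinearities and for nonlinearities of single coordinates, and in general it can be enforced by linear constraints (Proposition~\ref{prop:cross}). Moreover, the proof applies whenever the coefficient comparisons asserted in \cite{MEU} are true (Remark~\ref{rem:scope}). All statements about \cite{MEU}, including equation numbers, refer to its arXiv version.

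Section~\ref{sec:prelim} recalls the stability notions, and Section~\ref{sec:problem} describes the system. Section~\ref{sec:cond} states the theorem and matches its hypotheses with those of \cite{MEU}. Section~\ref{sec:rnn} deals with neural networks and contains the counterexamples. The theorem is proved in the Appendix.

\section*{Notation}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm, and $\|u\|_\Delta$ is the essential supremum of $\|u(t)\|$ over $t\in\Delta$.
\item $\D^n$ consists of the diagonal $n\times n$ matrices, and $\D^n_+$ of those with nonnegative entries. Inequalities between symmetric matrices refer to the semidefinite order, and $*$ marks a block determined by symmetry.
\item $H^{(i)}$ is row $i$ of a matrix $H$, and $\overline{1,M}=\{1,\dots,M\}$.
\item $\K$ is the class of continuous strictly increasing functions on $[0,\infty)$ that vanish at $0$. Its unbounded members form $\K_\infty$.
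\end{itemize}

\section{Preliminaries}\label{sec:prelim}

Consider a differential equation with state $x(t)\in\R^n$ and an essentially bounded input $u$ on $\Delta=[0,T]$, $T>0$. Solutions are absolutely continuous and, as in \cite{MEU}, are assumed to exist on all of $\Delta$.

\begin{defn}[\cite{Amato,MEU}]
Let $0\le\epsilon_1<\epsilon_2$, $0\le\delta_1<\delta_2$ and $\gamma_0\ge0$, and admit all inputs with $\|u\|_\Delta\le\gamma_0$. With respect to these data, the system is:
\begin{enumerate}
\item \emph{annular short-time stable} (ASTS) if $(\epsilon_1,\epsilon_2)\subseteq(\delta_1,\delta_2)$ and
\[
\epsilon_1\le\|x(0)\|\le\epsilon_2\quad\Rightarrow\quad\delta_1\le\|x(t)\|\le\delta_2,\quad\forall t\in\Delta;
\]
\item \emph{short-time bounded with nonzero initial state} (STBNZ) if $\|x(0)\|\le\epsilon_2$ implies $\|x(t)\|\le\delta_2$ on $\Delta$;
\item \emph{annular settled} (AS) if $\epsilon_1\le\|x(0)\|\le\epsilon_2$ implies $\delta_1\le\|x(T)\|\le\delta_2$.
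\end{enumerate}
\end{defn}

\section{Problem Statement}\label{sec:problem}

The generalized Persidskii system is
\begin{equation}\label{eq:sys}
\dot x=A_0x+\sum_{j=1}^M A_jF_j+u=A_0x+AF+u,\qquad t\in\Delta.
\end{equation}
The group of nonlinearities $F_j\in\R^{k_j}$ has components $f_j^i(H_j^{(i)}x)$, where the functions $f_j^i:\R\to\R$ are continuous and $H_j\in\R^{k_j\times n}$. We put $k=\sum_jk_j$ and $A=[A_1\ \cdots\ A_M]\in\R^{n\times k}$. Stacking the $F_j$ and the $H_j$ gives $F\in\R^k$ and $H\in\R^{k\times n}$. The two assumptions below are those of \cite{MEU}.

\begin{assum}\label{as:sector}
For all $j\in\overline{1,M}$, $i\in\overline{1,k_j}$ and $\nu\ne0$, one has $\nu f_j^i(\nu)>0$.
\end{assum}

For $\Lambda_j=\diag(\Lambda_j^1,\dots,\Lambda_j^{k_j})$ and $\Lambda=\diag(\Lambda_1,\dots,\Lambda_M)\in\D^k_+$, let
\[
J^j_{\Lambda_j}(x)=2\sum_{i=1}^{k_j}\Lambda_j^i\int_0^{H_j^{(i)}x}f_j^i(\nu)\,d\nu,
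\qquad J_\Lambda=\sum_{j=1}^MJ^j_{\Lambda_j}.
\]
Each integral is nonnegative by Assumption~\ref{as:sector}.

By a \emph{list} we mean a family $c=(c_0,c_{1,l},c_{2,l},c_{3,sz})$, indexed by $l\in\overline{1,M}$ and $1\le s<z\le M$, with symmetric $c_0\in\R^{n\times n}$ and $c_{1,l}\in\R^{k_l\times k_l}$, and with $c_{2,l}\in\D^{k_l}$, $c_{3,sz}\in\D^n$. It defines a quadratic form in $(x,F)$, linear in $c$:
\begin{equation}\label{eq:form}
\form{c}=x^\top c_0x+\sum_{l=1}^M F_l^\top c_{1,l}F_l+2\sum_{l=1}^M F_l^\top c_{2,l}H_lx+2\sum_{s<z}F_s^\top H_sc_{3,sz}H_z^\top F_z .
\end{equation}
We write $c\ge0$ if every matrix in the list is positive semidefinite.

\begin{assum}\label{as:int}
For every $j\in\overline{1,M}$ and $\Lambda_j^*\in\D_+^{k_j}$ there are lists
\[
\kappa^j=(H_j^\top\kappa_{0,j}H_j,\ \kappa_{1,jl},\ \kappa_{2,jl},\ \kappa_{3,jsz}),\qquad
\eta^j=(H_j^\top\eta_{0,j}H_j,\ \eta_{1,jl},\ \eta_{2,jl},\ \eta_{3,jsz}),
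\]
in which all subscripted $\kappa$'s and $\eta$'s are diagonal and nonnegative, such that $\form{\kappa^j}\le J^j_{\Lambda_j^*}\le\form{\eta^j}$ for all $x\in\R^n$.
\end{assum}

We fix $\Lambda^*\in\D_+^k$ and such lists, and set $\kappa=\sum_j\kappa^j$, $\eta=\sum_j\eta^j$. Then
\begin{equation}\label{eq:int}
\form{\kappa}\le J_{\Lambda^*}\le\form{\eta}.
\end{equation}

\section{Stability conditions}\label{sec:cond}

As in \cite{MEU}, the conditions involve a function $V$ together with bounds $\alpha_1,\alpha_2\in\K$:
\begin{equation}\label{eq:V}
V(x)=x^\top Px+J_\Lambda(x),\qquad \alpha_1(\|x\|)\le V(x)\le\alpha_2(\|x\|),\quad\forall x\in\R^n.
\end{equation}
The sign $\sigma=1$ refers to the outer boundary of the annulus, and $\sigma=-1$ to the inner one.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:sector} and~\ref{as:int} hold, and let $T>0$, $\gamma_0\ge0$ and $0\le\delta_1\le\epsilon_1<\epsilon_2\le\delta_2$. Suppose that for each $\sigma\in\{1,-1\}$ there are $P=P^\top$, $\Lambda\in\D_+^k$ and $\alpha_1,\alpha_2\in\K$ satisfying \eqref{eq:V}, a list $X=(\Xi^0,\Xi^l,\Upsilon_{0,l},\Upsilon_{s,z})$, matrices $\Psi,\Gamma\in\R^{n\times n}$, $\Omega\in\R^{n\times k}$, and numbers $\gamma>0$, $\beta\in\R$ such that
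\begin{gather}
\sigma Q\le0,\tag{C1}\label{C1}\\
\sigma\beta(\Lambda-\Lambda^*)\ge0,\qquad D:=\sigma\big[X+\beta(P,0,0,0)+\beta\theta\big]\ge0,\tag{C2}\label{C2}\\
\max\{q,0\}\,\phi(T)\le\sigma(b-a),\tag{C3}\label{C3}\\
\sum_{s<z}F_s^\top H_sD_{3,sz}H_z^\top F_z\ge0,\quad\forall x\in\R^n.\tag{C4}\label{C4}
\end{gather}
Here $\theta=\kappa$ if $\sigma\beta\ge0$ and $\theta=\eta$ otherwise,
\begin{gather*}
(a,b)=\begin{cases}(\alpha_2(\epsilon_2),\alpha_1(\delta_2)),&\sigma=1,\\(\alpha_1(\epsilon_1),\alpha_2(\delta_1)),&\sigma=-1,\end{cases}
\qquad q=\gamma\gamma_0^2+\sigma\beta a,\qquad \phi(t)=\int_0^te^{\beta\tau}d\tau,\\[1ex]
Q=\begin{bmatrix}
-\Psi^\top-\Psi&\Psi^\top A_0+P-\Gamma&\Omega+H^\top\Lambda+\Psi^\top A&\Psi^\top\\
{*}&\Gamma^\top A_0+A_0^\top\Gamma+\Xi^0&\Gamma^\top A+H^\top\Upsilon-A_0^\top\Omega&\Gamma^\top\\
{*}&*&\Xi-\Omega^\top A-A^\top\Omega&-\Omega^\top\\
{*}&*&*&-\sigma\gamma I_n
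\end{bmatrix},
\end{gather*}
$\Upsilon=\diag(\Upsilon_{0,1},\dots,\Upsilon_{0,M})$, and $\Xi$ is the symmetric matrix with diagonal blocks $\Xi^1,\dots,\Xi^M$ and $(s,z)$ blocks $H_s\Upsilon_{s,z}H_z^\top$ for $s<z$. Then system~\eqref{eq:sys} is ASTS with respect to $([0,T],\epsilon_1,\epsilon_2,\gamma_0,\delta_1,\delta_2)$.
\end{thm}

The proof follows the quantity $\sigma(V-a)$, which measures how far $V$ has moved from the initial level $a$ towards the critical level $b$. One identity and one integration bound it by $q\phi(t)$. Condition \eqref{C3} says that this bound never exceeds the available distance.

We now check that \eqref{C1}--\eqref{C3} follow from the hypotheses of \cite[Theorem~1]{MEU}. For $\sigma=1$ take the overlined variables and $\beta=\beta_2$. For $\sigma=-1$ take the underlined ones and $\beta=\beta_1$. The plain $\Lambda_j$ of that paper is our $\Lambda_j^*$, and $\Omega=[\Omega_1\ \cdots\ \Omega_M]$. Each item below involves one misprint.

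\begin{enumerate}
\item[(i)] Conditions \cite[(4), (8)]{MEU} are \eqref{C1}, with the blocks of the nonlinearities grouped together. The term $H_j^\top\underline\Gamma^\top$ printed in $\underline Q_{1,j+2}$ is undefined unless $k_j=n$. It stands for $H_j^\top\underline\Lambda_j$, as in \cite[Corollary~2]{MEU}.

\item[(ii)] With all terms moved to one side, each of the four branches of \cite[(6), (10)]{MEU} gives $\sigma\beta(\Lambda-\Lambda^*)\ge0$ and
\begin{gather*}
\sigma\Big[\Xi^0+\beta P+\beta\sum_jH_j^\top\theta_{0,j}H_j\Big]\ge0,\qquad
\sigma\Big[\Xi^l+\beta\sum_j\theta_{1,jl}\Big]\ge0,\\
\sigma\Big[\Upsilon_{0,l}+\beta\sum_j\theta_{2,jl}\Big]\ge0,\qquad
\sigma\Big[\Upsilon_{s,z}+\beta\sum_j\theta_{3,jsz}\Big]\ge0.
\end{gather*}
This is \eqref{C2}. In \cite{MEU} the last three sums run over the second index instead of the first. That makes no difference for $M=1$, but it must be corrected in general (Example~\ref{ex:index}).

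\item[(iii)] Conditions \cite[(5), (9)]{MEU} are \eqref{C3}. With denominators cleared, which also gives them a meaning for $\gamma_0=0$, their first two lines read $\gamma\gamma_0^2\phi(T)\le\sigma(b-e^{\beta T}a)$. Since $e^{\beta T}=1+\beta\phi(T)$, this is $q\phi(T)\le\sigma(b-a)$. These lines apply when $\sigma\beta\ge0$ or $q>0$, and then $q\ge0$. Otherwise $q\le0$, and the third line requires $0\le\sigma(b-a)$. Here we have restored the factor $\overline\alpha_2(\epsilon_2)$ in the threshold of the first line of \cite[(9)]{MEU}. It is present in the third line, and without it the cases overlap or leave a gap unless it equals $1$.
\end{enumerate}

\begin{rem}
The bounds $\alpha_1,\alpha_2$ occur in the hypotheses, here as in \cite{MEU}, so the proof need not construct them. The remaining conditions \cite[(3), (7)]{MEU} serve only to guarantee that they exist, which can be seen directly. Suppose that $P\ge0$ and $G=P+\rho\sum_{j\le\mu}H_j^\top\Lambda_jH_j>0$ for some $\rho\in\R$, where the primitives of the functions in the first $\mu$ groups tend to $+\infty$ at $\pm\infty$. The vectors $Px$ and $\Lambda_jH_jx$, $j\le\mu$, vanish where $V=0$ and are bounded where $V$ is bounded. The same then holds for $Gx$, and hence for $x$. So $V$ is continuous, positive definite and radially unbounded, and every such function has bounds of class $\K_\infty$ \cite[Lemma~4.3]{Khalil}.
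\end{rem}

Thus \eqref{C4} is the only additional hypothesis. The next statement determines when it follows from the sector condition alone.

\begin{prop}\label{prop:cross}
Let $D_{3,sz}\in\D_+^n$ for $s<z$. Condition \eqref{C4} holds for all nonlinearities satisfying Assumption~\ref{as:sector} if and only if $hD_{3,sz}\tilde h^\top=0$ whenever $s<z$ and a row $h$ of $H_s$ and a row $\tilde h$ of $H_z$ are linearly independent. In particular, \eqref{C4} holds if $M=1$, if every row of $H$ has at most one nonzero entry, or if all $D_{3,sz}$ vanish.
\end{prop}

\begin{proof}
The sum in \eqref{C4} consists of the terms $d\,f(hx)\tilde f(\tilde hx)$, where $d=hD_{3,sz}\tilde h^\top$ and $f,\tilde f$ are the nonlinearities attached to the two rows. A zero row gives $d=0$. If $\tilde h=\lambda h$ with $\lambda\neq0$, the term is $(hD_{3,sz}h^\top)f(\nu)\lambda\tilde f(\lambda\nu)\ge0$, where $\nu=hx$. This proves sufficiency. Conversely, let $d\ne0$ for an independent pair, and choose $x$ with $hx=1$, $\tilde hx=-d$. Take $f(\nu)=\tilde f(\nu)=\nu$, and let every other nonlinearity be $\varepsilon\nu$. The sum tends to $-d^2$ as $\varepsilon\downarrow0$.
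\end{proof}

\begin{rem}\label{rem:scope}
The proof uses \eqref{C2} and \eqref{C4} only to show that the last two terms of \eqref{eq:key} are nonpositive. These terms add up to $-\sigma(\form X+\beta V)$. Hence the theorem remains true, with the same proof, if both conditions are replaced by
\[
\sigma(\form X+\beta V)\ge0,\quad\forall x\in\R^n.
\]
This is the inequality asserted without calculation in the appendix of \cite{MEU}. So no case in which that argument is valid has been lost.
\end{rem}

\begin{rem}\label{rem:mult}
By \eqref{eq:Q} with $v=A_0x+AF+u$, condition \eqref{C1} implies
\begin{equation}\label{eq:red}
\sigma\big[2(Px+H^\top\Lambda F)^\top(A_0x+AF+u)+\form X\big]\le\gamma\|u\|^2
\end{equation}
for all $x,F,u$, regarded as independent variables. For $\Psi=0$, $\Gamma=P$ and $\Omega=-H^\top\Lambda$, the variable $v$ drops out of \eqref{eq:Q}, and \eqref{C1} is exactly \eqref{eq:red}. The three multipliers may therefore always be fixed in this way.
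\end{rem}

\begin{cor}
Let Assumptions~\ref{as:sector} and~\ref{as:int} hold. If \eqref{eq:V} and \eqref{C1}--\eqref{C4} hold for $\sigma=1$, then \eqref{eq:sys} is STBNZ. If they hold for both signs with $q$ in place of $\max\{q,0\}$, then \eqref{eq:sys} is AS, whether or not the two annuli are nested.
\end{cor}

\begin{proof}
For $\sigma=1$, the proof of Theorem~\ref{thm:main} requires of the initial state only that $\|x(0)\|\le\epsilon_2$. For AS, use the first inequality of \eqref{eq:E} at $t=T$. Nesting is used in neither case.
\end{proof}

\section{Application to Recurrent Neural Networks}\label{sec:rnn}

The continuous-time networks studied in \cite{MEU} have the form
\begin{equation}\label{eq:rnn}
\dot x=A_0x+W_0\,g(W_1x)+u,
\end{equation}
with an activation $g$ that acts componentwise. They need no additional hypothesis.

\begin{cor}
Put $M=1$, $A=W_0$, $H=W_1$ and $F=g(W_1x)$. If Assumptions~\ref{as:sector} and~\ref{as:int} hold, the annuli are nested, and \eqref{eq:V} and \eqref{C1}--\eqref{C3} hold for both signs, then \eqref{eq:rnn} is ASTS.
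\end{cor}

\begin{proof}
The sum in \eqref{C4} is empty, so Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Numerical examples}

The situation changes when the neurons are divided into groups. Both examples below have two neurons with linear activations, $M=2$ and $k_1=k_2=1$, so Assumptions~\ref{as:sector} and~\ref{as:int} hold. For both signs we take $T=\gamma=1$, $P=0$, $\Lambda=\Lambda^*$ and the multipliers of Remark~\ref{rem:mult}. In each example $V=\|x\|^2$, $\alpha_1(r)=\alpha_2(r)=r^2$, and \cite[(3), (7)]{MEU} hold with $\mu=2$, $\rho=1$. List entries that are not mentioned are zero.

\begin{exmp}[Condition \eqref{C4} cannot be dropped]\label{ex:cross}
Let $n=2$, $f_1^1(\nu)=f_2^1(\nu)=\nu$, $A_0=0$, and
\[
H=\begin{bmatrix}1&1\\1&-1\end{bmatrix},\qquad
A=\frac12\begin{bmatrix}1&1\\-3&3\end{bmatrix},\qquad
\Lambda=\tfrac12I_2,\qquad \kappa_{1,jj}=\eta_{1,jj}=\tfrac12 .
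\]
The system is $\dot x=\diag(1,-3)x+u$. Choose $(\epsilon_1,\epsilon_2,\gamma_0,\delta_1,\delta_2)=(1,2,10^{-2},10^{-2},3)$. For an arbitrary $F\in\R^2$, the vector $p=H^\top\Lambda F$ satisfies
\[
AF=(p_1,-3p_2)^\top,\qquad F_1F_2=p_1^2-p_2^2,\qquad \|F\|^2=2\|p\|^2 .
\]

For $\sigma=1$, take $\beta=0$ and $\Upsilon_{1,2}=\diag(0,2)$. Then $D=X\ge0$ and $\form X=-4F_1F_2$. Conditions \eqref{eq:red} and \eqref{C3} become the true inequalities
\[
-2\|p\|^2+2p^\top u\le\|u\|^2,\qquad 10^{-4}\le5 .
\]

For $\sigma=-1$, take $\beta=-7$ and $\Xi^1=\Xi^2=7/2$. Then $D=0$ and $\form X=7\|p\|^2$. The two conditions become
\[
-9p_1^2-p_2^2-2p^\top u\le\|u\|^2,\qquad \big(1+\tfrac17 10^{-4}\big)(1-e^{-7})\le1-10^{-4}.
\]
Both are true, the second because $e^{-7}>9\cdot10^{-4}$.

Thus \eqref{C1}--\eqref{C3} hold. So do all hypotheses of \cite[Theorem~1]{MEU} with misprint (i) corrected, whether or not (ii) and (iii) are corrected. However, for $u=0$ the solution $x(t)=(2e^t,0)^\top$ has $\|x(0)\|=\epsilon_2$ and $\|x(1)\|=2e>\delta_2$. The system is not ASTS.
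\end{exmp}

\begin{exmp}[The summation index must be corrected]\label{ex:index}
Let $n=1$, $H_1=H_2=1$, $f_1^1(\nu)=\nu$, $f_2^1(\nu)=\nu/2$, $A_0=A_2=0$, $A_1=3/2$ and $\Lambda=\diag(1,0)$. Since $x^2=4F_2^2$, we may take $\kappa_{1,12}=\eta_{1,12}=4$. Choose $(\epsilon_1,\epsilon_2,\gamma_0,\delta_1,\delta_2)=(1,2,\frac12,\frac12,4)$.

For $\sigma=1$ and $\beta=1$, the printed sums allow $\Xi^1=-4$. Then \eqref{eq:red} and \eqref{C3} read $-F_1^2+2F_1u\le u^2$ and $\frac{17}4(e-1)\le12$. For $\sigma=-1$, $\beta=0$ and $X=0$, they read $-3F_1^2-2F_1u\le u^2$ and $\frac14\le\frac34$. All four inequalities hold, and there are no cross terms. Yet for $u=0$ the solution $x(t)=2e^{3t/2}$ exceeds $\delta_2$ at $t=1$.
\end{exmp}

\section{Conclusion}

With three misprints corrected and the sign condition \eqref{C4} added, the ASTS theorem of \cite{MEU} follows from one identity and one integration. The added condition cannot be omitted in general. It is automatic for one group of nonlinearities and for nonlinearities of single coordinates. The same computation yields the corresponding STBNZ and AS criteria.

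\section*{Appendix. Proof of Theorem~\ref{thm:main}}

\begin{proof}
Fix $\sigma$. Multiplying out the blocks of $Q$ gives, for any column vector $w=(v,x,F,u)$,
\begin{equation}\label{eq:Q}
\begin{split}
w^\top Qw={}&2v^\top(Px+H^\top\Lambda F)+\form X-\sigma\gamma\|u\|^2\\
&+2(\Psi v+\Gamma x-\Omega F)^\top(A_0x+AF+u-v).
\end{split}
\end{equation}
Take a solution with $\epsilon_1\le\|x(0)\|\le\epsilon_2$ and $\|u\|_\Delta\le\gamma_0$, and put $v=\dot x$. The first term on the right is then $\dot V$, and the last term vanishes. By the definitions of $D$ and $V$, for almost every $t$,
\begin{equation}\label{eq:key}
\sigma(\dot V-\beta V)-\gamma\|u\|^2=\sigma w^\top Qw-\form D-\sigma\beta\big(J_\Lambda-\form\theta\big).
\end{equation}
The right-hand side is nonpositive. Indeed, $\sigma w^\top Qw\le0$ by \eqref{C1}. The four parts \eqref{eq:form} of $\form D$ are nonnegative by $D\ge0$, Assumption~\ref{as:sector} and \eqref{C4}. Finally, $\sigma\beta J_\Lambda\ge\sigma\beta J_{\Lambda^*}\ge\sigma\beta\form\theta$ by \eqref{C2} and \eqref{eq:int}.

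The absolutely continuous function $E(t)=\sigma\big(V(x(t))-a\big)$ therefore satisfies $\dot E-\beta E\le q$ almost everywhere, and $E(0)\le0$ by \eqref{eq:V}. For $t\in[0,T]$,
\begin{equation}\label{eq:E}
E(t)=e^{\beta t}E(0)+\int_0^te^{\beta(t-\tau)}\big(\dot E-\beta E\big)(\tau)\,d\tau
\le q\phi(t)\le\sigma(b-a),
\end{equation}
where the last step uses $0\le\phi(t)\le\phi(T)$ and \eqref{C3}. Hence $\sigma V(x(t))\le\sigma b$. By \eqref{eq:V}, this gives $\alpha_1(\|x(t)\|)\le\alpha_1(\delta_2)$ for $\sigma=1$, and $\alpha_2(\|x(t)\|)\ge\alpha_2(\delta_1)$ for $\sigma=-1$. Functions of class $\K$ are strictly increasing, so $\delta_1\le\|x(t)\|\le\delta_2$.
\end{proof}

\end{document}
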